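# The Spark of Sparse Random Combinatorial Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** All $K$-sparse signals can be recovered from measurements $y=Ax$ if and only if the spark of $A$ exceeds $2K$. In this paper, we determine the spark of an $m\times n$ random combinatorial matrix, whose columns are independent uniformly random binary vectors of weight $d$. For $3\le d\le m/2$ and polynomially many columns, we give an explicit critical length $n^*(m,d,K)$. With high probability, every $K$ columns are linearly independent over $\mathbb R$ if $n\le(1-\varepsilon)n^*$, and some $K$ columns are dependent if $n\ge(1+\varepsilon)n^*$. For $n=m^\tau$, this gives the spark up to a factor $1+o(1)$ for every degree $d>2\tau$. If $d=m^{o(1)}$, identifying all real sparse signals has the same threshold as identifying all flat ones. For denser matrices, dependencies with larger coefficients appear first, and the threshold involves a theta function. The proof also gives the sharp threshold for random sign matrices, which was previously determined up to a factor $m^{o(1)}$.

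## I. Introduction

In compressed sensing, an unknown vector $x\in\mathbb R^n$ with at most $K$ nonzero entries is observed through
$$y=Ax,\qquad A\in\mathbb R^{m\times n},\quad m<n .$$
The *spark* of $A$ is the least number of linearly dependent columns. If $\operatorname{spark}(A)>2K$, then $l_0$-minimization recovers every $K$-sparse signal. Otherwise two such signals have the same measurements, and no algorithm recovers both [2]. The spark is therefore the exact limit of uniform recovery. Computing it is NP-hard [3].

We consider *random combinatorial matrices*. Their columns are independent and uniform over the vectors in $\{0,1\}^m$ of weight $d$. Zhao, Wen, Yang and Ma [1] designed the confined orthogonal matching pursuit (OMP) algorithm for these matrices and studied it for $n=m^\tau$ and $d=\gamma\ln m$. Their recovery theorems assume $\operatorname{spark}(A)>K$. They support this premise [1, Corollary 3] by the nonsingularity of square combinatorial matrices [4]. That argument treats one fixed set of $K$ columns, whereas the spark concerns all $\binom nK$ sets. How large is the spark, and how does it depend on $d$?

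Earlier work answers parts of this question. Expansion guarantees a spark of order $m/\ln(n/m)$ for suitable logarithmic $d$ [6], but expansion arguments stop at sets of order $m/d$ columns. For fixed $d$, short dependencies have been studied mainly over finite fields [7]–[9], where the possible coefficient vectors can be enumerated. Singular value estimates such as [5] concern a single square matrix.

The closest result is due to Ferber, Sah, Sawhney and Zhu [10]. For a matrix of independent signs and $K=\kappa m$ with $0<\kappa<1$, they proved that $K$ dependent columns first appear at $n=m^{1+1/(2\kappa)+o(1)}$. To our knowledge, the leading constant was not known in that model, or for combinatorial matrices of any degree $d\geq3$.

This paper makes the following contributions.

- We locate, up to a factor $1+o(1)$, the number of columns at which the spark falls to $K$ (Theorem 1). One formula covers all degrees $3\le d\le m/2$.
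- We obtain the asymptotic value of the spark for $n=m^\tau$ (Corollary 1). This decides when the premise of [1] holds, and it gives the limit of uniform recovery for every algorithm (Corollary 2).
- We replace the factor $m^{o(1)}$ in [10] by an explicit constant (Corollary 3).

Sec. II states the results. Sec. III presents the lemmas behind them, and Sec. IV concludes. The longer proofs are in the appendices.

*Notation:* Limits are taken as $m\to\infty$, and "w.h.p." means with probability $1-o(1)$. The positive constants $c,C$ may depend on fixed parameters and may change between lines. We write $a\asymp b$ if $ca\le b\le Ca$, and $(N)_j=N(N-1)\cdots(N-j+1)$. The entropy $H$ and the binary entropy $H_2$ use natural logarithms. The modified Bessel functions are defined by $e^{z\cos\theta}=\sum_{l\in\mathbb Z}I_l(z)e^{\mathrm il\theta}$, and $L=\ln I_0$. We put
$$\kappa=K/m,\quad \lambda=Kd/m,\quad \kappa_k=k/m,\quad \lambda_k=kd/m,\quad s=d(1-d/m).$$

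## II. Main Results

### A. The Critical Length

For $\lambda>0$ and $0<\kappa<1$, let
$$g(\lambda)=\max_{z>0}\Big\{\lambda\ln\frac{ez}{\lambda}-\ln I_0(z)\Big\},$$
$$\Theta(\kappa)=\max_{\beta>0}\Big\{\ln\sum_{v\in\mathbb Z\setminus\{0\}}e^{-\beta v^2}+\frac{\ln(2e\kappa\beta)}{2\kappa}\Big\}.$$
The function $g$ measures the cost per row of making a signed sum of $K$ columns vanish. The function $\Theta$ measures the gain per column from choosing the coefficients.

**Definition 1 (The critical length).**
$$n^*=n^*(m,d,K)=\frac Ke\Big(1-\frac dm\Big)^{1/(2\kappa)}\exp\Big(\frac{g(\lambda)}{\kappa}-\Theta(\kappa)\Big).$$

**Theorem 1 (Sharp threshold for the spark).** Fix $\alpha,\varepsilon\in(0,1/2)$. Let $d=d(m)$ and $K=K(m)$ satisfy
$$3\le d\le m/2,\qquad m^\alpha\le K\le(1-\alpha)m,\qquad m^{1+\alpha}\le n^*\le m^{1/\alpha}.$$
Let $A$ be an $m\times n$ random combinatorial matrix with $d$ ones per column.

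(i) If $n\le(1-\varepsilon)n^*$, then $\operatorname{spark}(A)>K$ w.h.p.

(ii) If $n\ge(1+\varepsilon)n^*$, then $\operatorname{spark}(A)\le K$ w.h.p. If also $d=m^{o(1)}$, then the dependency can be chosen with coefficients $\pm1$, half of each sign.

*Proof:* See Appendices D and F.

### B. The Value of the Spark

**Corollary 1.** Fix $\tau>1$, and let $n=\lfloor m^\tau\rfloor$ and $2\tau<d\le m/2$. Then $\operatorname{spark}(A)/K^*\to1$ in probability, where $K^*$ is as follows.

(a) If $d=o(\ln m)$, in particular if $d$ is fixed, then
$$K^*=\left(\frac{(2em/d)^{d/2}}{2en}\right)^{2/(d-2)}.$$

(b) If $d/\ln m\to\gamma\in(0,\infty)$, then $K^*=\lambda^*m/d$, where $\lambda^*$ is the unique solution of $g(\lambda)/\lambda=(\tau-1)/\gamma$.

(c) If $d/\ln m\to\infty$, then
$$K^*=m\min\Big\{1,\ \frac{\ln(d/\ln m)}{2(\tau-1)\ln m}\Big\}.$$

For $d<2\tau$, two columns coincide w.h.p., so the spark is $2$. We call a signal *flat* if all its nonzero entries equal $1$.

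**Corollary 2 (Limit of uniform recovery).** In the setting of Corollary 1, fix $\varepsilon>0$. If $K\le(1-\varepsilon)K^*/2$, then w.h.p. every real $K$-sparse signal is determined by its measurements. If $K\ge(1+\varepsilon)K^*/2$, then w.h.p. two distinct $K$-sparse signals have the same measurements. For $d=m^{o(1)}$, both signals can be taken flat.

**Corollary 3 (Sign matrices).** Let $A$ have independent uniform $\pm1$ entries, and let $K/m\to\kappa_0\in(0,1)$. Then the two conclusions of Theorem 1 about the spark hold with
$$n^*=\frac Ke\,e^{-\Theta(\kappa_0)}\Big(\frac{\pi K}{2}\Big)^{m/(2K)}.$$

*Proof of the corollaries:* See Appendix G.

*Remark 1:* In the regime of [1], the spark has order $m/\ln m$. Thus [1, Corollary 3] needs a restriction on $K$ and $n$. The sparsity range of [1, Corollary 5] is $\lambda<e^{-\tau/\gamma}$. Since $L(z)\le z^2/4$, we have $g(\lambda)\ge\frac\lambda2\ln\frac{2e}\lambda$, and hence
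$$\lambda^*\ge2e^{1-2(\tau-1)/\gamma}.$$
For the choice $\gamma=\tau$ recommended in [1], the premise therefore holds throughout that range. For fixed $\gamma$ and large $\tau$, the displayed bound is asymptotically exact, and the premise fails in part of the range. This does not make confined OMP fail on a given signal, because its analysis only needs the columns in the support to be independent.

*Remark 2:* Taking $\beta=1/(2\kappa)$ shows that $\Theta(\kappa)>\ln2$. Counting only $\pm1$ dependencies therefore gives the wrong constant when $K$ is proportional to $m$.

## III. Analysis of the Spark

### A. Three Ranges of the Degree

**Lemma 1.** The maximizer $z=z(\lambda)$ in the definition of $g$ satisfies $zL'(z)=\lambda$ and $z\asymp\max\{\lambda,\sqrt\lambda\}$. The functions $g$ and $D(\lambda)=\lambda-L(z(\lambda))$ are increasing, and
$$\big(g(\lambda)/\lambda\big)'=-D(\lambda)/\lambda^2,\qquad D(\lambda)\asymp\ln(1+\lambda).$$
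As $\lambda\to0$, we have $g(\lambda)=\frac\lambda2\ln\frac{2e}\lambda+O(\lambda^2)$ and $D(\lambda)\sim\lambda/2$. As $\lambda\to\infty$, we have $g(\lambda)=\frac12\ln(2\pi\lambda)+o(1)$.

*Proof:* The function $L$ is the cumulant generating function of $\cos\theta$ for uniform $\theta$. Hence $L(0)=0$, and $0<L'<1$ and $0<L''\le1$ on $(0,\infty)$. Differentiation gives $zL'(z)=\lambda$, $g'=\ln(z/\lambda)>0$, and $g-\lambda g'=zL'(z)-L(z)=D$. The estimates follow from $L(z)=z^2/4+O(z^4)$ at zero, and from $L(z)=z-\frac12\ln(2\pi z)+o(1)$ and $L'(z)=1-\frac1{2z}+O(z^{-2})$ at infinity. ∎

For a distribution $\nu$ on $\mathbb Z\setminus\{0\}$, let $\sigma_\nu^2=\sum_vv^2\nu(v)$. The Gibbs variational principle, followed by maximization over $\beta$, gives
$$\Theta(\kappa)=\sup_{\nu:\,\sigma_\nu<\infty}\Big\{H(\nu)-\frac1{2\kappa}\ln\sigma_\nu^2\Big\}.\tag{1}$$
Symmetric distributions with finite support approach the supremum. Since $H(\nu)\le\ln\sigma_\nu+C$, the function $\Theta$ is finite. It is convex in $1/\kappa$, and so it is continuous. As $\kappa\to0$, near-optimal distributions have $\sigma_\nu\to1$, and $\Theta(\kappa)\to\ln2$.

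Assume from now on the hypotheses of Theorem 1. We have $d/m=\lambda/K=o(g(\lambda))$, as one sees by treating $\lambda\le\sqrt K$ and $\lambda>\sqrt K$ separately. Consequently,
$$g(\lambda)/\kappa=d\,g(\lambda)/\lambda\sim\ln(n^*/K)\asymp\ln m.\tag{2}$$
By passing to subsequences, it suffices to treat three regimes:

- **(A)** $d\le(\ln m)^{1/3}$;
- **(B)** $d>(\ln m)^{1/3}$ and $d=m^{o(1)}$;
- **(C)** $d\ge m^c$ for some fixed $c>0$.

In (A) and (B), $g(\lambda)\le g(d)=o(\ln m)$. Thus $\kappa\to0$ by (2), and
$$n^*\sim\frac K{2e}\,e^{g(\lambda)/\kappa}.\tag{3}$$
In (A), (2) also gives $\lambda\le\exp(-c(\ln m)^{2/3})$. Hence $d\sqrt\lambda\to0$ and $e^{g(\lambda)/\kappa}\sim(2e/\lambda)^{d/2}$.

In (C), (2) gives $\lambda\ge\sqrt d$, and then $\kappa\ge c$. We may assume that $\kappa\to\kappa_0\in(0,1)$, and
$$n^*\sim\frac Ke\,e^{-\Theta(\kappa)}(2\pi\kappa s)^{1/(2\kappa)}.\tag{4}$$

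### B. The Probability of a Fixed Dependency

To exclude dependencies, we work modulo a prime $p$. Take $p=3$ in (A), and $d^{2/\alpha}\le p\le2d^{2/\alpha}$ in (B) and (C). For $x\in(\mathbb F_p^*)^k$ and $z>0$, define
$$P(x)=\mathbb P\Big\{\sum_{j=1}^kx_jA_j\equiv0 \pmod p\Big\},$$
$$\rho_z(x)=\frac1p\sum_{\xi\in\mathbb F_p}\exp\Big(-\frac zk\sum_{j=1}^k\Big(1-\cos\frac{2\pi x_j\xi}p\Big)\Big).$$
Both quantities are unchanged when $x$ is multiplied by a nonzero scalar. Hölder's inequality and the power series of $I_l$ give, respectively,
$$\rho_z(x)\le\rho_z(1)=e^{-z}\sum_{p\mid l}I_l(z),\qquad I_l(z)\le I_0(z)\frac{(z/2)^{|l|}}{|l|!}.\tag{5}$$

**Lemma 2 (Sparse columns).** In (A) and (B), let $m^{\alpha/2}\le k\le K$ and $z=z(\lambda_k)$.

(a) Uniformly in $x$,
$$P(x)\le e^{-mg(\lambda_k)+o(k)}\big(\rho_z(x)/\rho_z(1)\big)^m.$$

(b) Let $\ell$ be the least number of coordinates of $x$ whose deletion leaves the others equal up to sign. In (B), if $\lambda_k\le d^{1/10}$, then $(\rho_z(x)/\rho_z(1))^m\le e^{-\ell\sqrt d}$ for large $m$.

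*Proof:* See Appendix A.

**Lemma 3 (Denser columns).** In (C), let $k\le K$ and $s'=L(s)\sim s$.

(a) For large $m$, we have $P(x)\le2^k\rho_z(x)^{m-1}$, where $z=ks'/(2m)$.

(b) Let $V\subset\mathbb Z\setminus\{0\}$ be a fixed finite set. If at least $k_v$ coordinates of $x$ equal $v$ for each $v\in V$, then
$$P(x)\le e^{o(m)}\Big[\frac1p\sum_{\xi\in\mathbb F_p}\exp\Big(-\frac{s'}m\sum_{v\in V}k_v\Big(1-\cos\frac{2\pi v\xi}p\Big)\Big)\Big]^m.$$

*Proof:* See Appendix B.

### C. The Number of Coefficient Vectors

The next lemma is of inverse Littlewood–Offord type. Its proof uses the level sets of Halász [11] and the dual-set argument of Nguyen and Vu [12]. Counting vectors according to their concentration, and describing them by a small sample, follow ideas from [13] and [14].

**Lemma 4.** Let $z\to\infty$, and let $p$ be a prime with $z\le p\le z^{O(1)}$.

(a) For $20/p\le\rho\le1$, at most $e^{O(\ln^2p)}\big(C/(\rho\sqrt z)\big)^k$ vectors $x\in(\mathbb F_p^*)^k$ satisfy $\rho_z(x)\ge\rho$.

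(b) Fix $c_1>0$. If $\rho_z(x)\ge c_1/\sqrt z$, then there are $u\in\mathbb F_p^*$, a set $E$ of $O(k/z)$ indices, and nonzero integers $w_j$ such that
$$ux_j\equiv w_j\pmod p\quad(j\notin E),\qquad\sum_{j\notin E}w_j^2=O(k).$$

*Proof:* See Appendix C.

### D. The Existence of a Dependency

A large expected number of dependencies does not by itself show that one exists. We use the following theorem of Frankston, Kahn, Narayanan and Park.

**Theorem 2 (Spread theorem [15]).** There is an absolute constant $C$ with the following property. Let $F$ be a random subset of a finite set $Y$ such that $|F|\le K$ and $\mathbb P\{T\subseteq F\}\le q^{|T|}$ for all $T\subseteq Y$. If $Cq\ln K\le1$, then a uniformly random subset of $Y$ of size $\lceil Cq|Y|\ln K\rceil$ contains a possible value of $F$ with probability tending to $1$ as $K\to\infty$.

A direct application would lose a factor of order $\ln K$ in $n$. We therefore first find part of a dependency, and use Theorem 2 only to complete it. The use of two rounds follows [16], and the resampling argument in the first round follows [17].

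Fix a finite set $V\subset\mathbb Z\setminus\{0\}$ and counts $(K_v)_{v\in V}$ with sum $K$. Let $\mathcal X$ be the set of vectors in $\mathbb Z^n$ with $K_v$ entries equal to $v$ for each $v$, and all other entries zero. For $x\in\mathcal X$, let $\mathcal G_x\subseteq\{Ax=0\}$ be an event determined by the columns in $\operatorname{supp}x$. We assume that permuting the columns permutes these events accordingly. Put $Q=\mathbb P(\mathcal G_x)$ and $\Lambda=n/K$.

**Lemma 5.** Let $K\to\infty$. Suppose that the following hold for fixed $\eta,\delta>0$ and some $\zeta=o(1/\ln K)$.

- **(H1)** $|\mathcal X|Q\ge e^{\eta K}$.
- **(H2)** The sum of $\mathbb P(\mathcal G_{x'}\mid\mathcal G_x)$ over all $x'\in\mathcal X$ with $|\operatorname{supp}x'\setminus\operatorname{supp}x|\le\delta K$ is at most $e^{\eta K/2}$.
- **(H3)** Given $\mathcal G_x$, any $t\le(1-\delta)K$ columns in $\operatorname{supp}x$ have joint density at most $(\zeta\Lambda)^t$ with respect to $t$ independent uniform columns.

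Then a random matrix with $n+o(n)$ columns has, w.h.p., a kernel vector whose nonzero entries have counts $(K_v)$.

*Proof:* See Appendix E.

## IV. Conclusion

We determined the sharp threshold for the spark of random combinatorial matrices with polynomially many columns. For $n=m^\tau$, the spark is a fractional power of $m$ at fixed degree $d>2\tau$, has order $m/\ln m$ at logarithmic degree, and becomes linear in $m$ only when $d$ is a power of $m$. Two ranges remain open. One is $n=m^{1+o(1)}$, which includes fixed degree with $n$ proportional to $m$. The other is the size of $m-\operatorname{spark}(A)$ when the spark is $(1-o(1))m$.

## Appendix A: The Proof of Lemma 2

(a) Generate each column by throwing $d$ balls independently into the $m$ rows. No column repeats a row with probability at least $(1-d^2/m)^k=e^{-o(k)}$. Conditioning on this event gives the original model, so it suffices to prove the bound for independent balls.

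Let $k_v$ coordinates of $x$ equal $v$. In each row, place an independent Poisson number of balls of value $v$, with mean $zk_v/k$. By Fourier inversion, each row sums to zero modulo $p$ with probability at most $\rho_z(x)$, and the rows are independent.

We recover the independent-ball model by conditioning on exactly $k_vd$ balls of each value $v$. Since $N!\le e\sqrt N(N/e)^N$ for $N\geq1$, this event has probability at least
$$e^{-mz}(ez/\lambda_k)^{kd}(e^2kd)^{-p/2}.$$
Here $p\ln(kd)=o(k)$. The definition of $g$ now gives
$$P(x)\le e^{-mg(\lambda_k)+o(k)}\Big(\frac{\rho_z(x)}{e^{-z}I_0(z)}\Big)^m.$$

By (5), the ratio $\rho_z(1)/(e^{-z}I_0(z))$ is $1+O(\lambda_k^{3/2})$ in (A) and $1+O(z^2e^{-p})$ in (B). Its $m$-th power is $e^{o(k)}$, because $m\lambda_k^{3/2}=kd\sqrt{\lambda_k}$ and $mz^2=O(kd^2)$.

(b) Let $f(j)=\sum_{l\equiv j}e^{-z/2}I_l(z/2)$. This is a symmetric probability distribution on $\mathbb F_p$. For $a,b\in\mathbb F_p^*$ with $r=a/b\ne\pm1$, Fourier inversion gives
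$$\rho_z(1)-\rho_z((a,b))=\sum_jf(j)^2-\sum_jf(j)f(rj)\ge\tfrac12\big(f(1)-f(r)\big)^2.$$
The function $I_l(w)$ is strictly decreasing in $|l|$. Its expansions at zero and infinity give
$$e^{-w}(I_1(w)-I_2(w))\ge c\min\{w,w^{-3/2}\}.$$
By (5), the terms with $|l|\ge p/2$ contribute $O(z^2e^{-p/2})$ to $f(r)$, which is negligible. Hence
$$\rho_z((a,b))\le\rho_z(1)\exp(-c\min\{z^2,z^{-3}\}).$$

Choose a maximal family of disjoint index pairs $\{i,j\}$ with $x_i\ne\pm x_j$. It covers at least $\ell$ indices. Apply Hölder's inequality with weight $2/k$ for each pair and $1/k$ for each remaining index. This gives
$$\rho_z(x)\le\rho_z(1)\exp\big(-c(\ell/k)\min\{z^2,z^{-3}\}\big).$$
Finally, $(m/k)\min\{z^2,z^{-3}\}\ge cd\min\{1,\lambda_k^{-4}\}\ge cd^{3/5}$. ∎

## Appendix B: The Proof of Lemma 3

For $\theta\in\mathbb R^m$, let
$$\varphi(\theta)=\mathbf E\,e^{\mathrm i\langle\theta,A_1\rangle},\qquad R(\theta)=\Big|\frac1m\sum_ie^{\mathrm i\theta_i}\Big|.$$
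A column is a vector of independent Bernoulli variables of mean $q=d/m$, conditioned to have sum $d$. The conditioning event has probability $b\sim(2\pi s)^{-1/2}\sim e^{-s}I_0(s)$. As in [18],
$$\varphi(\theta)=\frac1{2\pi b}\int_0^{2\pi}e^{-\mathrm idt}\prod_i\big(1-q+qe^{\mathrm i(\theta_i+t)}\big)\,\mathrm dt.$$
We have $|1-q+qe^{\mathrm iu}|\le e^{-q(1-q)(1-\cos u)}$, so $|\varphi(\theta)|\le e^{-s}I_0(sR(\theta))/b$. Convexity gives $L(sR)\le RL(s)$. Therefore, uniformly in $\theta$,
$$|\varphi(\theta)|\le(1+o(1))\,e^{-s'(1-R(\theta))}.\tag{6}$$
Also, $P(x)\le\mathbf E_\theta\prod_j|\varphi(x_j\theta)|$, where the $\theta_i$ are independent uniform multiples of $2\pi/p$ modulo $2\pi$.

(a) We have
$$1-R(\theta)\ge\frac{1-R(\theta)^2}2=\frac1{2m^2}\sum_{i,l}\big(1-\cos(\theta_i-\theta_l)\big).$$
Jensen's inequality for the average over $l$ yields
$$\prod_j|\varphi(x_j\theta)|\le\frac{2^k}m\sum_l\prod_{i\ne l}\exp\Big(-\frac{s'}{2m}\sum_j\big(1-\cos(x_j(\theta_i-\theta_l))\big)\Big).$$
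For fixed $l$, the differences $\theta_i-\theta_l$ are independent and uniform. Taking expectations proves (a).

(b) Keep $k_v$ factors $|\varphi(v\theta)|$ for each $v\in V$, and bound the other factors by $1$. Write
$$R(v\theta)=\max_{t_v}\frac1m\sum_i\cos(v\theta_i-t_v).$$
Restricting $t_v$ to multiples of $2\pi/m^2$ changes the total exponent obtained from (6) by $O(1)$. Bound the maximum by the sum over these $m^{2|V|}$ choices. For each choice, the expectation factors over the rows.

The mean of $\prod_v\exp(a_v\cos(v\theta_1-t_v))$, with $a_v\ge0$, is largest when all $t_v=0$. This follows by expanding each factor in its Fourier series, whose coefficients $I_l(a_v)$ are nonnegative. The claim follows. ∎

## Appendix C: The Proof of Lemma 4

(a) Write $\rho_z(x)=p^{-1}\sum_\xi e^{-\psi(\xi)}$, and let $S_r=\{\xi:\psi(\xi)<r\}$. Then $\rho\le\sum_{r\ge1}e^{1-r}|S_r|/p$. Hence some integer $r\ge1$ satisfies
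$$|S_r|\ge p\rho e^{r/2}/5.$$
Necessarily $r=O(\ln p)$. Sample $\xi_1,\dots,\xi_J$ independently and uniformly from $S_r$, where $J=\lceil100\ln p\rceil$. For $a\in\mathbb F_p$, define
$$N(a)^2=\frac1J\sum_{l=1}^J\Big(1-\cos\frac{2\pi a\xi_l}p\Big),\qquad B(u)=\{a:N(a)\le u\}.$$
The function $N$ is subadditive, since it is a multiple of the Euclidean norm of $(1-e^{2\pi\mathrm ia\xi_l/p})_l$.

By Markov's inequality, with probability at least $1/2$,
$$\sum_jN(x_j)^2\le2rk/z.\tag{7}$$
By Hoeffding's inequality, with probability at least $1-pe^{-J/32}$, the mean of $\cos(2\pi a\xi/p)$ over $\xi\in S_r$ is at least $1/2$ for every $a\in B(1/2)$. Fix a sample with both properties. Parseval's identity gives
$$|B(1/2)|\le4p/|S_r|\le b:=20e^{-r/2}/\rho<p.\tag{8}$$
For $0<u\le1/2$, the sum of $\lfloor1/(2u)\rfloor$ copies of $B(u)$ lies in $B(1/2)$. The Cauchy–Davenport inequality $|X+Y|\ge\min\{p,|X|+|Y|-1\}$ therefore gives
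$$|B(u)|-1\le4ub.\tag{9}$$
Integrating (9), we obtain
$$\sum_{a\ne0}e^{-zN(a)^2/(2r)}\le Cb\sqrt{r/z}+pe^{-z/(8r)}\le\frac C{\rho\sqrt z}.$$
The last step uses $r=O(\ln p)=O(\ln z)$.

For any fixed $r$ and sample satisfying (8), the number of vectors satisfying (7) is at most $e^k$ times the $k$-th power of this sum. There are $e^{O(\ln^2p)}$ choices of $r$ and the sample. This proves (a).

(b) Apply the same construction with $\rho=c_1/\sqrt z$. By (7), some coordinate has $N(x_j)\le u_0:=\sqrt{2r/z}$. Then (9) gives $1\le4u_0b=O(\sqrt re^{-r/2})$, so $r=O(1)$. Multiply $x$ by a scalar, and the sample by its inverse, so that this coordinate is $1$.

Put $T=\lfloor1/(4u_0)\rfloor\asymp\sqrt z$, and fix a constant integer $U$ with $UT>b$. Suppose that $N(a)\le1/(4U)$. All elements $ia+l$ with $0\le i\le U$ and $0\le l\le T$ lie in $B(1/2)$. By (8), two of them coincide. Since $T<p$, some $ia$ with $1\le i\le U$ has a representative in $[-T,T]$. Thus the residue $w(a)$ of $U!\,a$ of least absolute value satisfies $|w(a)|\le U!\,T$.

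Let also $a\ne0$, so that $N(a)>0$ by (9). The same bound holds for $w(la)$ whenever $1\le l\le1/(4UN(a))$. Since $p>4U!\,T$, induction gives $w(la)=l\,w(a)$ for these $l$. Taking the largest such $l$ yields
$$|w(a)|\le C\sqrt z\,N(a).$$
Now let $E=\{j:N(x_j)>1/(4U)\}$ and $w_j=w(x_j)$. Both required bounds follow from (7). ∎

## Appendix D: The Proof of Theorem 1(i)

If $\operatorname{spark}(A)\le K$, then $A$ has an integer kernel vector with at most $K$ nonzero entries and greatest common divisor $1$. Its reduction modulo $p$ has support size $k$ for some $1\le k\le K$. For each $k$, the probability that such a vector exists is at most $\binom nkW_k$, where
$$W_k=\sum_{x\in(\mathbb F_p^*)^k}P(x).$$

**Step 1: small supports.** Put $K_0=\min\{K,m/d\}$ and $\lambda'=K_0d/m\le1$. Every row that meets the support of a dependency meets it at least twice. The $k$ columns therefore occupy at most $r=\lfloor kd/2\rfloor$ rows. For a fixed set of $k\le K_0$ columns, this has probability at most
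$$\binom mr(r/m)^{kd}\le\Big(\frac{ekd}{2m}\Big)^{kd/2}.$$
By Lemma 1 and $K\le dK_0$,
$$n\le Ke^{dg(\lambda')/\lambda'}\le K_0C^d(\lambda')^{-d/2}.$$
Since $d/2-1\ge d/6$, the union bound over supports of size $k$ is at most $(Ck/K_0)^{kd/6}$. For a small fixed $\delta_0<1/2$, the sum over $k\le\delta_0K_0$ tends to zero, because $dK_0\to\infty$.

In (C) we can go further. For $k>\delta_0K_0$ we have $\lambda_k>\delta_0$. Lemma 3(a) and (5) give
$$\binom nkW_k\le m^{Ck}(1+c\lambda_k)^{-(m-1)/2}.$$
The ratio $\ln(1+c\lambda_k)/k$ decreases in $k$, and $\ln d\ge c\ln m$. For a small fixed $\delta_1>0$, the right side is therefore at most $m^{-k}$ whenever $k\le\delta_1m$.

**Step 2: the bounds needed for larger supports.** We shall prove, uniformly in $k$, that
$$W_k\le(2+o(1))^ke^{-mg(\lambda_k)}\qquad\text{in (A), (B), for }\delta_0K_0<k\le K,\tag{10}$$
$$W_k\le e^{k\Theta(\kappa_k)+o(m)}(2\pi\kappa_ks)^{-m/2}\qquad\text{in (C), for }\delta_1m<k\le K.\tag{11}$$

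These bounds suffice. In (A) and (B), the derivative of $\ln k+dg(\lambda_k)/\lambda_k$ with respect to $\ln k$ is $1-dD(\lambda_k)/\lambda_k$. It is negative, since $dD(\lambda_k)/\lambda_k\sim d/2$ in (A) and $dD(\lambda_k)/\lambda_k\ge c\min\{d,1/\kappa\}\to\infty$ in (B). In (C), the right side of (4) is $ms^{1/(2\kappa)}$ times a positive continuous function of $\kappa$. Since $s\to\infty$, its value at $k$ is at least $1-o(1)$ times its value at $K$.

In all regimes, (3), (4) and $\binom nk\le(en/k)^k$ then give
$$\binom nkW_k\le(1-\varepsilon+o(1))^k.$$
The sum over the remaining $k$ tends to zero.

To prove (10) and (11), we may follow an arbitrary sequence $k=k(m)$ and pass to subsequences. In (A), there are only $2^k$ coefficient vectors, so (10) follows from Lemma 2(a) and (5). In (B) with $\lambda_k\le d^{1/10}$, it follows from Lemma 2, because
$$\sum_x\Big(\frac{\rho_z(x)}{\rho_z(1)}\Big)^m\le p\sum_\ell\binom k\ell2^{k-\ell}\big(pe^{-\sqrt d}\big)^\ell=(2+o(1))^k.$$

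It remains to treat (B) with $\lambda_k>d^{1/10}$, and (C). Take $z$ from Lemma 2 or Lemma 3(a), respectively. Then $z\asymp\lambda_k$, and Lemma 4 applies.

**Step 3: vectors with small $\rho_z$.** For any fixed $M$, there is $c_1\in(0,1)$ such that
$$\sum_{x:\ \rho_z(x)<c_1/\sqrt z}\big(\sqrt z\,\rho_z(x)\big)^{m-1}\le e^{-Mm}.\tag{12}$$
Indeed, $m-k\ge\alpha m$ and $p\ge d^{2/\alpha}$. The vectors with $\rho_z(x)<40/p$ therefore contribute at most
$$p^k(40\sqrt z/p)^{m-1}\le p\,(Cd^{-3/2})^m.$$
Divide the others into $O(\ln p)$ classes $u\le\sqrt z\rho_z(x)<2u$, with $u\le c_1$. By Lemma 4(a), each class contributes at most
$$e^{o(m)}(C/u)^k(2u)^{m-1}\le C^mc_1^{\alpha m-1}.$$
This proves (12). Since $\rho_z(1)\asymp z^{-1/2}$, Lemmas 2(a) and 3(a) show that these vectors contribute less than the right sides of (10) and (11) when $M$ is large.

**Step 4: the remaining vectors.** Give each remaining vector a representation $(u,E,w)$ from Lemma 4(b), and group the vectors by the histogram of $w$. There are $(k+1)^{O(\sqrt k)}=e^{o(k)}$ groups, so it suffices to bound the largest contribution of a group.

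The normalized histograms have bounded second moments. Along a subsequence, they converge to a distribution $\nu$ on $\mathbb Z\setminus\{0\}$. Their entropies also converge, since the mass at $v$ is $O(v^{-2})$. There are $e^{o(k)}$ choices for $u$, for $E$, and for the coordinates in $E$. The group thus has at most $e^{kH(\nu)+o(k)}$ members.

Let $G$ be the greatest common divisor of the support of $\nu$, and put $\sigma=\sigma_\nu/G\ge1$. Choose a finite subset $V$ of the support with the same greatest common divisor. The function $\sum_{v\in V}\nu(v)(1-\cos v\theta)$ has exactly $G$ zeros on the circle. If $t\to\infty$ and $p/\sqrt t\to\infty$, Laplace's method gives
$$\frac1p\sum_\xi\exp\Big(-t\sum_{v\in V}\nu(v)\Big(1-\cos\frac{2\pi v\xi}p\Big)\Big)\sim\frac{G}{\sqrt{2\pi t\sum_{v\in V}v^2\nu(v)}}.\tag{13}$$
We apply this for fixed $V$, and then let $V$ exhaust the support of $\nu$.

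In (C), Lemma 3(b) and (13) bound the contribution of the group by
$$e^{kH(\nu)+o(m)}(2\pi\kappa_ks\sigma^2)^{-m/2}.$$
Dividing the support of $\nu$ by $G$ preserves its entropy. Hence (1) gives (11).

In (B), (13) gives $\rho_z(x)/\rho_z(1)\le1/\sigma+o(1)$. If $\sigma>1$, the $m$-th power of this ratio outweighs the size of the group, because $k=o(m)$. If $\sigma=1$, then $\nu$ is supported on $\{\pm G\}$. In that case $H(\nu)\le\ln2$, and we use $\rho_z(x)\le\rho_z(1)$. In both cases Lemma 2(a) gives (10). ∎

## Appendix E: The Proof of Lemma 5

Let $Z$ be the number of $x\in\mathcal X$ for which $\mathcal G_x$ holds. Choose $X$ uniformly from $\mathcal X$, and then choose $A$ conditioned on $\mathcal G_X$. The law of $A$ has density $Z/(|\mathcal X|Q)$ with respect to the original law. By (H1), the event $Z<e^{3\eta K/4}$ has probability at most $e^{-\eta K/4}$.

Given $A$, choose $X'$ uniformly among the $Z$ vectors counted. By (H2),
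$$\mathbb P\{|\operatorname{supp}X'\setminus\operatorname{supp}X|\le\delta K\}\le2e^{-\eta K/4}.\tag{14}$$
By symmetry, we may fix $X$. Let $W$ consist of the $n-K$ columns outside its support. These columns are independent and uniform, and they are independent of the other $K$ columns.

To keep track of repeated columns, give every column an independent uniform label from a finite set. Take this set so large that all labels used below are distinct w.h.p. Let $Y$ be the set of all possible labelled columns. Let $F\subseteq Y$ consist of those indexed by $\operatorname{supp}X\cap\operatorname{supp}X'$.

Let $\mathcal E$ be the event that the labels are distinct and $|F|\le(1-\delta)K$. By (14), w.h.p. the matrix $W$ satisfies $\mathbb P(\mathcal E\mid W)\ge1/2$. Fix such a $W$. If $T\subseteq Y$ has size $1\le t\le(1-\delta)K$, then (H3) gives
$$\mathbb P\{T\subseteq F\mid W,\mathcal E\}\le2K^t(\zeta\Lambda/|Y|)^t\le(2\zeta n/|Y|)^t.$$
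For larger $t$ this probability is zero.

By Theorem 2, $\lceil2C\zeta n\ln K\rceil=o(n)$ new independent labelled columns contain a possible value of $F$ w.h.p. Together with $W$, they contain all the columns of a dependency $X'$. ∎

## Appendix F: The Proof of Theorem 1(ii)

We may round $K$ down to a multiple of $4$. By Lemma 1, (2) and $K\ge m^\alpha$, this changes $n^*$ by a factor $1+o(1)$. It suffices to verify the hypotheses of Lemma 5 for $n=\lceil(1+\varepsilon/2)n^*\rceil$.

In (A) and (B), let $\nu$ be uniform on $V=\{\pm1\}$. In (C), fix a symmetric $\nu$ with finite support $V$ whose value in (1) is at least $\Theta(\kappa_0)-\varepsilon/10$. Choose counts with $K_v=K_{-v}$ and $K_v/K\to\nu(v)$. Then
$$|\mathcal X|=(e\Lambda)^Ke^{KH(\nu)+o(K)},\qquad\Lambda\asymp e^{g(\lambda)/\kappa}.\tag{15}$$

With $\varphi$ as in Appendix B, let $M_j=\int|\varphi|^j$ for real $j\ge0$. Integrals are with respect to the uniform probability measure on the torus $[-\pi,\pi]^m$. The function $M_j$ is log-convex, and $M_0=1$. By Fourier inversion and Hölder's inequality, a combination of $j$ independent columns with nonzero integer coefficients takes any given value with probability at most $M_j$.

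For even $j$, $M_j$ is the probability that a sum of $j$ columns, half with each sign, vanishes. Lemmas 2(a) and 3(a), together with (5), therefore give
$$M_j\le e^{-mg(\lambda_j)+O(K)}\qquad(j=K/2,\ K).\tag{16}$$
By log-convexity and (15),
$$M_j\le(C/\Lambda)^j\qquad(0\le j\le K).\tag{17}$$

**Step 1: nearly proportional dependencies.** Let $\delta>0$ be small. Consider a vector $x'$ in (H2), and let $b=|\operatorname{supp}x'\setminus\operatorname{supp}x|\le\delta K$. Let $r$ be a most frequent ratio $x'_j/x_j$ on the common support. Let $I$ be the set where this ratio occurs, and put $a=|I|$. Then $a\ge K/(2|V|^2)\ge\delta K$. For given $r,a,b$, the number of choices of $x'$ is at most
$$\binom Ka(|V|+1)^{K-a}\binom nb|V|^b.\tag{18}$$
Exposing the $b$ new columns last gives $\mathbb P(\mathcal G_{x'}\mid\mathcal G_x)\le M_b\le(C/\Lambda)^b$. The vectors with $a\ge(1-\sqrt\delta)K$ therefore contribute at most
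$$\exp\big(C\sqrt\delta\ln(1/\delta)K\big)$$
to (H2). Once (H1) has fixed $\eta$, we choose $\delta$ so that this is at most $e^{\eta K/3}$. It remains to verify (H1), (H3), and the part of (H2) with $a<(1-\sqrt\delta)K$.

**Step 2: (H1) in regimes (B) and (C).** Take $\mathcal G_x=\{Ax=0\}$. Since $K_v=K_{-v}$,
$$Q=\int\prod_{v\in V}|\varphi(v\theta)|^{K_v}.$$

In (B), put $z=z(\lambda)$ and $f(\theta)=\prod_i\big(e^{z\cos\theta_i}/I_0(z)\big)$. Then $\int\varphi f=L'(z)^d=(\lambda/z)^d$. Hölder's inequality gives $Q=M_K\ge(\lambda/z)^{Kd}\|f\|_{K/(K-1)}^{-K}$. Since $L''\le1$,
$$\ln\|f\|_{K/(K-1)}^K=m\Big[(K-1)L\Big(\frac{zK}{K-1}\Big)-KL(z)\Big]\le m(\lambda-L(z))+O(mz^2/K).$$
The error is $O(d^2)=o(K)$. Thus $Q\ge e^{-mg(\lambda)-o(K)}$, and (H1) follows from (3) and (15).

In (C), put $\omega^2=1/(\kappa s\sigma_\nu^2)$. Let $\mathcal T$ be the set of $\theta$ satisfying
$$\max_i|\theta_i|\le\omega\ln m,\qquad\Big|\sum_i\theta_i\Big|\le\omega m^{2/3},\qquad\Big|\sum_i\theta_i^2-m\omega^2\Big|\le\omega^2m^{2/3}.$$
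This set lies in $[-\pi,\pi]^m$. It has probability $1-o(1)$ under independent $\mathcal N(0,\omega^2)$ coordinates, so its Lebesgue volume is $e^{o(m)}(2\pi e\omega^2)^{m/2}$.

We use the central limit theorem for sampling without replacement [18], [19]. If $d$ and $m-d$ tend to infinity, a sample sum is asymptotically normal whenever the largest centered population value is negligible compared with the standard deviation of the sum. On $\mathcal T$, we have $\max_i|\theta_i|\to0$ and $\operatorname{Var}\langle\theta,A_1\rangle\sim1/(\kappa\sigma_\nu^2)$. Hence, uniformly on $\mathcal T$,
$$|\varphi(v\theta)|=e^{-v^2/(2\kappa\sigma_\nu^2)}+o(1)\qquad(v\in V).$$
The integrand defining $Q$ is thus $e^{-m/2+o(m)}$ on $\mathcal T$, which gives
$$Q\ge e^{-o(m)}(2\pi\kappa s\sigma_\nu^2)^{-m/2}.$$
Now (H1) follows from (4), (15) and the choice of $\nu$.

**Step 3: (H2) and (H3) in regimes (B) and (C).** By (H1) and (15), $Q\ge(C\Lambda)^{-K}$. Lemma 1 and (2) give
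$$\frac{g(\lambda/2)-g(\lambda)/2}{\kappa}\ge\frac{D(\lambda/2)}{2\kappa}\ge c\min\{d,\ln m\}.$$
By (16), $M_{K/2}\le\zeta_0^K\Lambda^{-K/2}$ with $\zeta_0=\exp(-c(\ln m)^{1/3})$. Log-convexity now improves (17) to
$$M_j\le(C/\Lambda)^j\zeta_0^{\min\{j,K-j\}}\qquad(0\le j\le K).\tag{19}$$

Suppose that $a<(1-\sqrt\delta)K$ in Step 1. The rational vector $x'-rx$ vanishes on $I$ and has $K-a+b\le K$ nonzero entries. Expose the columns outside $I$ first, and then those in $I$. This gives
$$\mathbb P\{Ax=Ax'=0\}\le M_{K-a+b}M_a\le C^K\Lambda^{-K-b}\zeta_0^{\delta K}.$$
The count (18) is at most $C^K\Lambda^b$. After division by $Q$, these vectors contribute at most $(C\zeta_0^\delta)^K=o(1)$ in total. This proves (H2).

For (H3), consider $t$ columns, of which $t_v$ have coefficient $v$. By Bayes' rule and Fourier inversion, their conditional density is at most
$$\Phi((t_v))=\frac1Q\int\prod_v|\varphi(v\theta)|^{K_v-t_v}\le\frac{M_{K-t}}Q.$$
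For $\delta K\le t\le(1-\delta)K$, (19) bounds this by $(\zeta\Lambda)^t$, where $\zeta=C\zeta_0^\delta=o(1/\ln K)$. The bound also holds for real $t_v\in[0,K_v]$.

Take $\delta<\min_v\nu(v)/2$. The function $\Phi$ is log-convex, and $\Phi(0)=1$. For $0<t<\delta K$, it follows that
$$\Phi((t_v))\le\Phi\big((\delta Kt_v/t)\big)^{t/(\delta K)}\le(\zeta\Lambda)^t.$$
This proves (H3).

**Step 4: regime (A).** Here we use a smaller event. Put $N=Kd/2$. Let $\mathcal G'_x$ be the event that the positive columns are pairwise disjoint, the negative columns are pairwise disjoint, and the two families cover the same $N$ rows. Since $d\lambda\to0$,
$$\mathbb P(\mathcal G'_x)=\frac{(m)_N\,N!}{((m)_d)^K}\ge e^{-o(K)}\Big(\frac\lambda{2e}\Big)^{Kd/2}.\tag{20}$$
Regard the columns as vertices and the covered rows as edges. Given $\mathcal G_x'$, we obtain a $d$-regular bipartite multigraph, distributed as under a uniform matching of the $N$ half-edges on each side.

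For a small absolute constant $c_0$, w.h.p. every set of $t$ vertices has at least $c_0d\min\{t,K-t\}$ outgoing edges. To see this, let $t\le K/2$. A violating set spans at least $l=\lceil(1-c_0)td/2\rceil$ edges. The probability that such a set exists is at most
$$\binom Kt\binom{td}{2l}\Big/\binom Nl\le\sqrt{8td}\,\exp\Big(KH_2(t/K)\Big[1-\frac{(1-c_0)d}2\Big]+tdH_2(c_0)\Big).$$
Here we used $\binom Nl\ge e^{NH_2(l/N)}/\sqrt{8l}$ and the concavity of $H_2$. Since $d\ge3$ and $KH_2(t/K)\ge t\ln(K/t)$, the right side is at most $\sqrt{8td}\,(t/K)^{td/7}$ for small $c_0$. The sum over $t$ tends to zero.

Let $\mathcal G_x$ be $\mathcal G_x'$ together with this expansion property. Then (H1) follows from (20), (3) and (15).

For (H2), suppose that $\mathcal G_x$ and $\mathcal G_{x'}$ both hold. An edge inside the common support joins opposite signs in both vectors, so its endpoints have the same ratio $x'_j/x_j$. Every edge of the graph of $x$ that leaves $I$ must therefore end in one of the $b$ vertices outside $\operatorname{supp}x'$. Expansion gives $c_0\min\{a,K-a\}\le\delta K$. Since $a\ge K/8$, this forces $a\ge(1-\sqrt\delta)K$ for small $\delta$. Step 1 thus covers all of (H2).

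For (H3), prescribe $t_+$ positive and $t_-$ negative columns, with $t=t_++t_-$. Suppose that they span $l$ edges, so that they cover $td-l$ rows. Given $\mathcal G_x'$, the probability of the prescribed columns is zero or
$$\frac{(N)_{td-l}}{(m)_{td-l}}\cdot\frac{(d!)^t}{(N)_{t_+d}(N)_{t_-d}}\le\binom md^{-t}e^{td}\Big(\frac2\lambda\Big)^l,$$
where we used $(N)_j\ge(N/e)^j$. Conditioning on expansion costs at most a factor $2$. For $t\le(1-\delta)K$, it also forces $l\le(1-c_0\delta)td/2$.

We have $(2/\lambda)^{d/2}\le C\Lambda$, $e^d=m^{o(1)}$, and $\Lambda\ge m^{\alpha-o(1)}$. The density is therefore at most $(m^{-c}\Lambda)^t$. This proves (H3).

Lemma 5 now applies in all three regimes. In (A) and (B), the resulting coefficients are $\pm1$, half of each sign. ∎

## Appendix G: The Proof of Corollaries 1–3

*Corollary 1.* Apply Theorem 1 at $K=\lfloor(1\pm\varepsilon)K^*\rfloor$ for small fixed $\varepsilon$.

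In case (a), $K^*\ge m^c$ and $\lambda\to0$. Lemma 1 gives
$$n^*=n\,(1\pm\varepsilon)^{1-d/2}e^{o(d)}=m^{\tau+o(1)}.$$
Since $d\ge3$, this differs from $n$ by at least a constant factor in the required direction.

In cases (b) and (c), $K=m^{1-o(1)}$. As long as $\kappa$ is bounded away from $1$,
$$\ln n^*=(1+o(1))\big(\ln m+dg(\lambda)/\lambda\big).$$
In (b), use that $g(\lambda)/\lambda$ decreases strictly from $\infty$ to $0$. In (c), use that $g(\lambda)\sim\frac12\ln(d/\ln m)$. In both cases, $\ln n^*/\ln m$ is bounded and stays away from $1$. It exceeds $\tau$ by a positive constant at the smaller value of $K$, and is below $\tau$ by a positive constant at the larger value. The only exception is $(1+\varepsilon)K^*\ge(1-\varepsilon)m$ in (c). There the upper bound follows instead from $\operatorname{spark}(A)\le m+1$.

*Corollary 2.* Use Corollary 1 and the criterion $\operatorname{spark}(A)>2K$. A kernel vector with coefficients $\pm1$, half of each sign, is the difference of two flat signals with equal support sizes.

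*Corollary 3.* Multiply the columns by signs so that the first row consists of ones. Replace every other row by its average with the first row. These operations preserve the spark. The last $m-1$ rows now form a matrix $B$ of independent fair bits, and the kernel is $\{x:Bx=0,\ \sum_jx_j=0\}$.

The proof for regime (C) applies to $B$, with $m-1$ rows and $d=(m-1)/2$ in the formulas. The range $k\le\delta_0K_0$ in Appendix D is empty. Elsewhere, that proof uses only that the columns are independent and uniform on a finite set of integer vectors, together with (6) and the Gaussian limit on $\mathcal T$. For $B$, the last two facts follow directly from
$$|\varphi(\theta)|=\prod_i|\cos(\theta_i/2)|\le\exp\Big(-\frac14\sum_i(1-\cos\theta_i)\Big).$$
The dependencies constructed in Appendix F have coordinate sum zero, so the additional row does not change the threshold. Finally, $2\pi\kappa s=\pi K/2$ in (4), and replacing $m-1$ by $m$ changes $n^*$ by a factor $1+o(1)$. ∎
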